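# An interior cutting hyperplane method for equilibrium problems using only comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equilibrium problems on polyhedra with nonempty interior when the only available information is whether $f(x,y)\le 0$ at chosen interior points. Convexity and continuity are replaced by two conditions on the sign of $f$. They hold, for example, if $f$ is convex in $y$ and upper semicontinuous along segments in $x$. Under these conditions, a cutting hyperplane method finds or converges to a solution of every solvable pseudomonotone problem. The same holds for lower semicontinuous quasimonotone problems with a bounded feasible set or a Minty solution. For quasimonotone problems on a bounded polyhedron, $\mathrm{poly}(n)\log(R/\varepsilon)$ comparisons give a solution or a Minty solution up to $\varepsilon$ in distance and in measure. Here $R$ is the ratio of an outer to an inner radius, and no modulus of continuity or growth enters. The order in $\varepsilon$ is optimal for deterministic methods, and the Minty condition alone does not permit such a bound. Only comparisons are counted, not arithmetic operations.

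## 1 Introduction

Optimization problems, variational inequalities and Nash games share a common formulation, the equilibrium problem EP$(f,C)$:

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C.$$

Here $C=\{x\in\mathbb R^n: Ax\le b\}$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. Let $S$ be the solution set, and put

$$L(x)=\{y\in C: f(x,y)\le 0\},\qquad M=\bigcap_{y\in C}L(y).$$

The points of $M$ are the *Minty solutions*. Our standing assumptions are the following.

**(B.1)** $\operatorname{int}C\neq\emptyset$.

**(B.2)** Every $L(x)$ is convex. If $x\notin S$, then $\operatorname{int}L(x)=\{y\in\operatorname{int}C: f(x,y)<0\}\ne\emptyset$.

**(B.3)** If $f(x,y)<0$, then $f(x+\tau(y-x),y)<0$ for all small $\tau>0$.

Condition (B.2) holds if each $f(x,\cdot)$ is convex, or continuous and semistrictly quasiconvex (Lemma 2.2). Condition (B.3) holds if each $f(\cdot,y)$ is upper semicontinuous along segments. In particular, we allow the possibly discontinuous bifunction $\max_{w\in F(x)}\langle w,y-x\rangle$ of an upper semicontinuous map $F$ with nonempty compact values.

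Anh and Kim [1, Theorem 3.5] obtain convergence of an interior proximal cutting hyperplane method when $S\ne\emptyset$ and $f$ is pseudomonotone, jointly continuous and convex in $y$, with bounded subgradients. Each of their iterations needs a convex subproblem, a line search and a subgradient. No rate is given.

Three lines of research are relevant to this theorem. The first replaces pseudomonotonicity by $M\neq\emptyset$ (see [2–5]). For jointly continuous, semistrictly quasiconvex bifunctions, Yen and Muu [6] obtain subsequential convergence to a proximal solution, and convergence to a solution under strong quasiconvexity. The second line concerns complexity. Under the Minty condition, Anagnostides, Farina, Sandholm and Zhang [7] solve Lipschitz variational inequalities in time polynomial in $n$ and $\log(1/\varepsilon)$. Soleymani, Farina and Jaillet [8] treat set-valued operators by means of a resolvent oracle. All of these methods use operator values, subgradients or solutions of subproblems. The third line uses only function values or comparisons [9–12], but it concerns optimization of a function or a preference order. In an equilibrium problem the relation $y\in L(x)$ need not be transitive, so there may be no best point among those visited.

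We show that comparisons suffice. A *comparison* is the question "is $f(x,y)\le0$?" for $x,y\in\operatorname{int}C$, answered exactly. Under (B.1)–(B.3) we prove the following.

* If $f$ is pseudomonotone and $S\ne\emptyset$, a deterministic algorithm stops at a solution or converges to the solution nearest its starting point. This gives the conclusion of [1], for a different algorithm, without convexity of $f(x,\cdot)$, joint continuity or subgradients. Lower semicontinuous quasimonotone problems are also solved if $M\ne\emptyset$ or $C$ is bounded (Theorem 3.7).
* If $f$ is quasimonotone and $C$ lies between concentric balls of radii $1$ and $R$, then $O(n^5\log^3(2n)\log(nR/\varepsilon))$ comparisons give a solution or an approximate solution in the sense of Definition 2.1. Randomization lowers $n^5$ to $n^3$ in expectation. The bound involves no constant depending on $f$ (Theorem 3.6).
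* For convex Lipschitz problems on a fixed bounded polyhedron with $n\ge2$, deterministic methods need $\Theta(\log(1/\eta))$ comparisons to reach gap $\eta$ under quasimonotonicity. Under $M\neq\emptyset$ alone they need $\Omega(\eta^{1-n})$ (Section 4).

To our knowledge, no published method gives these guarantees. We do not claim that the powers of $n$ are optimal, or that the computations between comparisons take polynomial time.

Section 2 presents the tools and the algorithm. Section 3 proves convergence and the bounds on comparisons. Section 4 treats the usual gap function and the lower bounds.

## 2 The interior comparison algorithm

Let $B$ be the closed Euclidean unit ball and $B(x,r)=x+rB$. After a translation and a dilation, we may suppose that the starting point is $x^0=0$ and that $B\subset\operatorname{int}C$. For $R\ge1$ put $\Omega_R=RB\cap\operatorname{int}C$. Matrices carry the operator norm, and all constants in $O(\cdot)$ are absolute.

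**Definition 2.1** The bifunction $f$ is

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$, that is, if
$$y\in L(x)\ \text{ or }\ x\in L(y)\qquad\text{for all }x,y\in C.\tag{2.1}$$

A point $x\in C$ is an *$(\varepsilon,R)$-solution* if $\operatorname{dist}(x,L(y))\le\varepsilon$ for all $y\in\Omega_R$ outside a set of volume at most $\varepsilon\operatorname{vol}\Omega_R$.

Clearly (i) implies (ii). The notion of an $(\varepsilon,R)$-solution depends only on the sign of $f$. Proposition 4.1 relates it to the gap function.

We call a quasiconvex function $\varphi$ *semistrictly quasiconvex* if $\varphi(y_0)<\varphi(y_1)$ implies $\varphi<\varphi(y_1)$ on the open segment $(y_0,y_1)$.

**Lemma 2.2** *Condition (B.2) holds if each $f(x,\cdot)$ is convex, or continuous and semistrictly quasiconvex.*

*Proof.* In both cases $L(x)$ is convex. Let $x\notin S$ and $N=\{y\in\operatorname{int}C:f(x,y)<0\}$. Moving a point where $f(x,\cdot)<0$ slightly towards $0$ shows that $N\ne\emptyset$. Since $f(x,\cdot)$ is continuous on $\operatorname{int}C$, the set $N$ is open, so $N\subset\operatorname{int}L(x)$.

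Fix $y_0\in N$. Any other $y\in\operatorname{int}L(x)$ lies in a segment $(y_0,y_1)$ with $y_1\in L(x)$. Then $f(x,y)<0$, by quasiconvexity if $f(x,y_1)<0$ and by semistrictness if $f(x,y_1)=0$. ∎

We use three facts about a convex body $K\subset\mathbb R^n$.

**(F.1)** A halfspace whose boundary contains the centroid of $K$ contains at most the fraction $1-1/e$ of its volume (Grünbaum [13]).

**(F.2)** There is an invertible matrix $Q$ with $n^{-1/2}QB\subset K-K\subset QB$ (John [14]).

**(F.3)** If $K$ has width $\ell$ in some direction, a slab of thickness $\tau$ orthogonal to that direction contains at most the fraction $n\tau/\ell$ of its volume.

For (F.3), join any section to two points where the width is attained. The resulting cones show that the section has $(n-1)$-volume at most $n\operatorname{vol}K/\ell$.

The next lemma obtains approximate separation from membership tests. Such reductions are classical [15], and the use of an approximate subgradient follows [16]. We prove the deterministic version that we need.

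**Lemma 2.3** *Let $\Lambda\subset\mathbb R^n$ be convex, $0<\rho\le1$ and $0<\theta\le1/3$. Suppose that points $c,q\in2B$ are given with $B(c,\rho)\subset\Lambda$ and $q\notin\Lambda$. Then $O(n\log^2(n/(\theta\rho)))$ membership tests produce a unit vector $u$ such that*
$$\langle u,v-q\rangle\le\theta(1+\|v-q\|)\qquad(v\in\Lambda).\tag{2.2}$$
*In particular,*
$$\langle u,v\rangle\le\theta\|v\|+3\qquad(v\in\Lambda).\tag{2.3}$$

*Proof.* The gauge $\gamma(v)=\inf\{\tau>0:c+(v-c)/\tau\in\Lambda\}$ is convex and $1/\rho$-Lipschitz. It satisfies $\gamma(c)=0$, $\gamma(q)\ge1$, and $\gamma\le1$ on $\Lambda$. One membership test establishes either $\gamma(v)\le\tau$ or $\gamma(v)\ge\tau$, so $\gamma$ can be evaluated by bisection.

Put $\omega=\theta/(20\sqrt n)$. We maintain a ball $B(p,h)$ and a box containing all subgradients of $\gamma$ at points of that ball. Initially these are $B(q,\omega\rho)$ and $[-1/\rho,1/\rho]^n$.

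Suppose that the $i$th side of the box is longer than $\omega$, and let $\beta$ be its midpoint. Evaluate $\gamma$ at $p^\pm=p\pm\frac h2e_i$ with error at most $\omega h/16$. This gives a number $\sigma$ within $\omega/8$ of $(\gamma(p^+)-\gamma(p^-))/h$. Put $\hat h=\omega\rho h/16$.

If $\sigma\ge\beta$, then for $p'\in B(p^+,\hat h)$ and $\xi\in\partial\gamma(p')$,
$$\xi_i\ge\frac{\gamma(p')-\gamma(p'-he_i)}h\ge\sigma-\frac\omega8-\frac{2\hat h}{\rho h}\ge\beta-\frac\omega4 .$$
If $\sigma<\beta$, the symmetric argument gives $\xi_i\le\beta+\omega/4$ on $B(p^-,\hat h)$. In either case we pass to the smaller ball, which lies in $B(p,h)$, and shorten the $i$th side to at most $3/4$ of its length.

After $O(n\log(1/(\omega\rho)))$ such steps, all sides have length at most $\omega$. Initially $1\le\gamma(q)\le4/\rho$. Later the value at the current center is known within $h/\rho$, where $h$ is the current radius. So each evaluation needs $O(\log(1/(\omega\rho)))$ tests.

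Let $g$ be the center of the final box, $p$ the center of the final ball, and $\xi\in\partial\gamma(p)$. Then $\|g-\xi\|\le\theta/40$, $\|p-q\|\le\omega\rho$ and $\gamma(p)\ge1-\omega$. The subgradient inequality at $c$ gives $\|\xi\|\ge(1-\omega)/(4+\omega)\ge1/5$, whence $\|g\|\ge1/10$. For $v\in\Lambda$,
$$\langle\xi,v-q\rangle\le\gamma(v)-\gamma(p)+\omega\le2\omega\le\theta/10 .$$
Thus $u=g/\|g\|$ satisfies (2.2). Inequality (2.3) follows from $\|q\|\le2$. ∎

Lemma 2.3 needs an inner ball, but a given set $L(z)$ may be very thin. Quasimonotonicity provides a nearby point whose level set is thick in two prescribed coordinate systems at once.

**Lemma 2.4** *Let $f$ be quasimonotone and let $G_1,G_2$ be invertible matrices. Suppose that the ball with center $z_0$ and radius $5n^2(\|G_1\|+\|G_2\|)$ lies in $\operatorname{int}C$. One can find a point $z$ in this ball and points $c_1,c_2\in2B$ such that*
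$$B(c_j,\rho)\subset\Lambda_j:=\{v:\ z+G_jv\in L(z)\cap\operatorname{int}C\},\qquad j=1,2,$$
*in either of two ways:*

(i) *deterministically, with $O(n^3)$ comparisons and $\rho^{-1}=(n+1)\sqrt n\,(8n)^n$;*

(ii) *by a random search, with at most $8n$ comparisons in expectation and $\rho^{-1}=2n$.*

*Proof.* (i) For $1\le i\le4n$ put $\tau_i=i/(4n)$ and $p_i=n^{-1/2}(\tau_i,\tau_i^2,\dots,\tau_i^n)\in B$. Any $n+1$ of these points span a simplex. Its barycentric coordinates correspond to the Lagrange polynomials of the nodes, whose coefficients have absolute sum at most $(8n)^n$. The coordinates therefore have gradients of norm at most $\sqrt n(8n)^n$. Hence the simplex contains the ball of radius $\rho$ about its centroid.

Put $z_{il}=z_0+G_1p_i+G_2p_l$, and compare all ordered pairs in each row and each column of this array. Within a row or column, call an entry $z$ *poor* if $L(z)$ contains fewer than $n$ of the other entries. If there are $k\ge1$ poor entries, (2.1) gives $k(k-1)/2\le k(n-1)$, so $k<2n$.

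Thus fewer than half of all entries are poor in their row, and fewer than half are poor in their column. Choose an entry $z$ that is poor in neither. Each $\Lambda_j$ then contains a translate of one of the above simplices, with a vertex at $0$.

(ii) Let $g_1,\dots,g_{2n}$ be the columns of $G_1$ and $G_2$. Put $z=z_0+\sum k_ig_i$, with the $k_i$ independent and uniform in $\{1,\dots,4n\}$. Call $i$ *bad* if neither of $z\pm g_i$ lies in $L(z)$.

When the other coefficients are fixed, at most one value of $k_i$ makes $i$ bad. Indeed, of two such points one would lie in the level set of the other by (2.1), and convexity would give a contradiction. So with probability at least $1/2$ no index is bad. This is checked with $4n$ comparisons, and we repeat until it happens.

Each $\Lambda_j$ then contains $0$ and, for every $i$, one of $\pm e_i$. These points span a simplex of inradius $1/(n+\sqrt n)\ge1/(2n)$. ∎

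We also need the radial isotropic position of Tyler and Forster [17,18]. Its use for classifying many points with few queries appears in [19].

**Lemma 2.5** *Let $\mu$ be a probability measure with bounded support. Suppose that*
$$\mu\{y:|\langle v,y-x\rangle|\le\tau\}\le\kappa\tau\qquad(\|v\|=1,\ \tau>0).\tag{2.4}$$
*Then there is an invertible $T$ with $\|T\|=1$ such that $a(y)=T(y-x)/\|T(y-x)\|$ satisfies $\int\langle u,a\rangle^2d\mu=1/n$ for all unit vectors $u$. Moreover, $\mu\{\|T(y-x)\|\le\tau\}\le\kappa\tau$.*

*Proof.* If $\|T\|=1$, there is a unit vector $v$ with $\|Tw\|\ge|\langle v,w\rangle|$ for all $w$. This gives the last assertion. It also gives $\int\log\|T(y-x)\|\,d\mu\ge-\int_0^\infty\kappa e^{-\tau}d\tau=-\kappa$. Therefore the function
$$\Phi(T)=\int\log\|T(y-x)\|\,d\mu-\tfrac1n\log|\det T|$$
tends to $+\infty$ as $\det T\to0$ with $\|T\|=1$. It is continuous on invertible matrices and invariant under scaling, so it has a minimizer $T$ of norm one. Differentiating $\Phi((I+\tau uu^{\mathsf T})T)$ at $\tau=0$ gives the identity. ∎

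The basic procedure keeps a convex body $K$ of candidates and a weight on the points $y\in\Omega_R$. In each round it tries to certify that the centroid of $K$ is close to $L(y)$ for most of the weight. If it succeeds, it records the centroid and doubles the weight of the uncertified points, up to a cap. Otherwise it finds a solution or cuts $K$. The output is a centerpoint of the recorded centroids, which takes the place of the best visited point in optimization.

The reweighting is adapted from Clarkson [20]. Obtaining a cut with a margin from a displaced point is the extragradient idea, as used in [1,2,7].

**Procedure 2.6** The input is $R\ge1$, $t\in(0,R]$ and $\varepsilon\in(0,1/2]$.

**Step 0.** Put $\Omega=\Omega_R$, $K=C\cap(t+\varepsilon)B$, and $\nu\equiv0$ on $\Omega$. Start with an empty list, and set
$$J=\lceil2\log_2(1/\varepsilon)\rceil,\quad\theta=\frac1{20n^2},\quad\kappa=4n(n+1)2^J,\quad s=\frac\theta\kappa,\quad\delta=\frac{\varepsilon\theta s}{7R},\quad r=\frac{\delta\theta}{2\sqrt n}.$$

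**Step 1.** (New round) If $\operatorname{vol}K<(r/(3R))^n\operatorname{vol}B$, report *failure*. Otherwise, if the list has $(n+1)J$ entries, return a point lying in the convex hull of every sublist that omits fewer than $J$ entries.

If neither case occurs, let $x$ be the centroid of $K$, choose $Q$ by (F.2), and put
$$U=\Omega,\qquad w=2^{\min(\nu,J)},\qquad W=\int_\Omega w.$$

**Step 2.** If $\int_Uw\le W/(4n+4)$, append $x$ to the list, add $1$ to $\nu$ on $U$, and go to Step 1.

Otherwise let $\mu$ be the probability measure on $U$ with density proportional to $w$. Take $T$ and $a$ from Lemma 2.5, and put
$$U'=\{y\in U:\|T(y-x)\|\ge s\},\qquad d=\int_{U'}a\,d\mu,\qquad z_0=x+\delta T^{-1}d .$$
For $h\in(0,\delta]$ set
$$\lambda=\frac h{h+\delta},\qquad G_1=hT^{-1},\qquad G_2=\frac{\theta\lambda}3Q .$$
Choose $h$ so small that the ball in Lemma 2.4 lies in $B(z_0,r)\cap\operatorname{int}C$. Obtain $z,\Lambda_1,\Lambda_2$ from that lemma.

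**Step 3.** Test whether the points $d\pm\theta e_i$, $1\le i\le n$, lie in $\Lambda_1$. If all do, go to Step 4. If one of them, $q$, does not, obtain $u$ from Lemma 2.3 for $\Lambda_1$ and $q$. Remove
$$Z=\{y\in U':\langle u,a(y)\rangle>2\theta\}$$
from $U$, and go to Step 2.

**Step 4.** (Cutting hyperplane) If all points $\pm e_i$ lie in $\Lambda_2$, *stop* with $z$. Otherwise apply Lemma 2.3 to $\Lambda_2$ and one of these points outside it, obtaining $u$. Replace $K$ by
$$K'=\{g\in K:\langle u,Q^{-1}(g-x)\rangle\le2\theta\},$$
and go to Step 1.

A membership test for $\Lambda_j$ needs at most one comparison, and none if the tested point is outside $\operatorname{int}C$.

Let $z_i$ be the point $z$ used for the $i$th cut, and let $D_i=K\setminus K'$ be the set it removes. Define
$$\varphi_i(y)=\max\{0,\ r-\operatorname{dist}(y,D_i)\},\qquad\Psi(y)=\frac{\sum_i\varphi_i(y)z_i}{\sum_i\varphi_i(y)}.\tag{2.5}$$
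These functions are known without further comparisons.

**Algorithm 2.7**

**Step 0.** Choose a nonincreasing sequence $\sigma_k\in(0,1]$ tending to $0$, however slowly. Put $\varepsilon_k=2^{-2^k}$, $\alpha=0$ and $k=1$.

**Step 1.** Run Procedure 2.6 with $t=\alpha+\sigma_k$, $R=t+k$ and $\varepsilon=\varepsilon_k$. If it stops in its Step 4, stop with the same point. If it returns a point in its Step 1, go to Step 3.

**Step 2.** (Failure) If $C\subset tB$, stop with a fixed point of $\Psi:C\to C$. Otherwise set $\alpha=t$ and go to Step 1.

**Step 3.** Call the returned point $x^k$ and put $R_k=R$. Increase $k$ by one and go to Step 1.

## 3 Convergence of the algorithm

In this section (B.1)–(B.3) hold and $f$ is quasimonotone. We begin with two criteria for being a solution. The first justifies the stop in Step 4.

**Lemma 3.1** *A point $x\in C$ belongs to $S$ in each of the following cases:*

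(i) *$x\in\operatorname{int}L(x)$;*

(ii) *$x\in\operatorname{cl}L(y)$ for almost every $y\in C$ in some neighborhood of $x$.*

*Proof.* Part (i) follows from (B.2) and $f(x,x)=0$.

For (ii), suppose that $x\notin S$. By (B.2), $f(x,\cdot)<0$ on a nonempty open subset of $\operatorname{int}C$. Since a countable union of null sets is null, this subset contains a point $y$ such that none of the points $y_j=x+(y-x)/j$, $j\ge2$, lies in the exceptional set.

For large $j$ we have $x\in\operatorname{cl}L(y_j)$ and, by (B.3), $f(y_j,y)<0$. Hence $y_j\notin S$, and (B.2) gives $y\in\operatorname{int}L(y_j)$. By convexity $y_j\in\operatorname{int}L(y_j)$, which contradicts (i). ∎

**Lemma 3.2** *Step 2 of Procedure 2.6 is well defined, and $\|z-x\|\le\varepsilon$. Every set $Z$ removed in Step 3 satisfies*
$$\mu(Z)\ge\frac1{4n},\qquad\operatorname{dist}(x,L(y))\le\varepsilon\quad(y\in Z).$$

*Proof.* Since $1\le w\le2^J$, the density of $\mu$ is at most $(4n+4)2^J/\operatorname{vol}\Omega$. As $B\subset\Omega$, (F.3) gives (2.4). Thus Lemma 2.5 applies, and $\mu(U\setminus U')\le\kappa s=\theta$.

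We have
$$z_0=x+\int_{U'}\frac{\delta}{\|T(y-x)\|}(y-x)\,d\mu=(1-\beta)x+\beta\bar y$$
for some $\bar y\in\operatorname{cl}\Omega$ and $0<\beta\le\delta/s<1$. The centroid $x$ lies in $\operatorname{int}C$, and hence so does $z_0$. Since $G_1,G_2\to0$ as $h\to0$, a suitable $h$ exists. From $\|\bar y-x\|\le3R$ and $\|d\|\le1$ we get
$$\|z-x\|\le3R\delta/s+r\le\varepsilon,\qquad\|T(z-x)\|\le\delta+r\le2\delta .$$

Let $y\in U'\cap L(z)$. Then $T(y-z)/h\in\Lambda_1$, so (2.3) gives $\langle u,T(y-z)\rangle\le\theta\|T(y-z)\|+3h$. Using $h\le\delta$ and $7\delta\le\theta s$, we obtain
$$\langle u,T(y-x)\rangle\le\theta\|T(y-x)\|+7\delta\le2\theta\|T(y-x)\|.$$
Therefore $Z\cap L(z)=\emptyset$. By (2.1), every $y\in Z$ satisfies $z\in L(y)$, and so $\operatorname{dist}(x,L(y))\le\varepsilon$.

It remains to estimate $\mu(Z)$. Since $0\in\Lambda_1$, (2.2) gives $\langle u,q\rangle\ge-3\theta$, whence $\langle u,d\rangle\ge-4\theta$. Also
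$$\int_{U'}|\langle u,a\rangle|\,d\mu\ge\int_{U'}\langle u,a\rangle^2d\mu\ge\frac1n-\theta .$$
Averaging the last two estimates yields
$$2\theta+\mu(Z)\ge\int_{U'}\max\{\langle u,a\rangle,0\}\,d\mu\ge\frac12\Big(\frac1n-5\theta\Big).$$
Since $\theta\le1/(20n)$, we conclude that $\mu(Z)\ge1/(4n)$. ∎

The next lemma shows that each cut removes a fixed fraction of $K$ while keeping a margin from $L(z)$.

**Lemma 3.3** *For every cut in Step 4:*

(i) *$K'$ is a convex body and $\operatorname{vol}K'\le\frac34\operatorname{vol}K$;*

(ii) *$\operatorname{dist}(m,K\setminus K')\ge r$ for all $m\in L(z)$.*

*Proof.* (i) The set $K'$ contains a neighborhood of $x$. By (F.2), the body $Q^{-1}(K-x)$ lies in $B$ and has width at least $n^{-1/2}$ in every direction. By (F.1) and (F.3), the fraction retained is at most
$$1-1/e+2\theta n^{3/2}\le1-1/e+1/10<3/4 .$$

(ii) All tests in Step 3 succeeded, so $B(d,\theta/\sqrt n)\subset\Lambda_1$. If $\|\zeta\|\le2r$, then $\|T\zeta/\delta\|\le\theta/\sqrt n$. Hence
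$$p(\zeta):=z+\frac h\delta(z_0-x+\zeta)\in L(z)\cap\operatorname{int}C .$$
Let $m\in L(z)$ and $g\in K$ with $\|g-m\|\le r$. The vector $\zeta=(g-m)+(z-z_0)$ has norm at most $2r$. Since $(1-\lambda)h/\delta=\lambda$,
$$z+\lambda(g-x)=\lambda m+(1-\lambda)p(\zeta)\in L(z)\cap\operatorname{int}C .$$
This says that $(3/\theta)Q^{-1}(g-x)\in\Lambda_2$. Now (2.3) gives
$$\langle u,Q^{-1}(g-x)\rangle\le\theta\|Q^{-1}(g-x)\|+\theta\le2\theta,$$
so $g\in K'$. ∎

**Lemma 3.4** *With Lemma 2.4(i), Procedure 2.6 ends after*
$$O\big(n^5\log^3(2n)\log(nR/\varepsilon)\big)\tag{3.1}$$
*comparisons. With Lemma 2.4(ii), the expected number obeys (3.1) with $n^3$ in place of $n^5$. When the list is full, the point required in Step 1 exists. It is an $(\varepsilon,R)$-solution and lies in $(t+\varepsilon)B\cap\operatorname{int}C$.*

*Proof.* At most $(n+1)J$ rounds end by extending the list. Initially $K\subset2RB$, so by Lemma 3.3(i) only $O(n\log(6R^2/r))$ rounds end with a cut. There are thus $O(n\log(nR/\varepsilon))$ rounds.

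By Lemma 3.2, each removal in Step 3 multiplies $\int_Uw$ by at most $1-1/(4n)$. So a round passes through Step 2 only $O(n\log(2n))$ times. By Lemmas 2.3 and 2.4, one pass costs $O(n^3\log^2(2n))$ comparisons in the deterministic version. In the random version its conditional expected cost is $O(n\log^2(2n))$. This proves the bounds.

Suppose that the list is full. Any $n+1$ sublists, each omitting fewer than $J$ entries, have an entry in common. By Helly's theorem, the convex hulls of all such sublists have a common point $\bar x$. Like the entries, it lies in $(t+\varepsilon)B\cap\operatorname{int}C$.

Each extension of the list multiplies the total weight by at most $1+1/(4n+4)$, and cuts leave it unchanged. The final weight is therefore at most $e^{J/4}\operatorname{vol}\Omega\le2^{J/2}\operatorname{vol}\Omega$. Hence
$$\operatorname{vol}\{\nu\ge J\}\le2^{-J/2}\operatorname{vol}\Omega\le\varepsilon\operatorname{vol}\Omega .$$
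If $\nu(y)<J$, then by Lemma 3.2 fewer than $J$ entries lie outside the convex set $\{x:\operatorname{dist}(x,L(y))\le\varepsilon\}$. So this set contains $\bar x$. ∎

We now interpret failure. The passage to a local Minty solution in part (ii) comes from the existence proofs of Aussel and Hadjisavvas [21] and Bianchi and Pini [22].

**Lemma 3.5** *Suppose that Procedure 2.6 reports failure. Then:*

(i) *$M\cap tB=\emptyset$;*

(ii) *if $C\subset tB$, the map $\Psi$ in (2.5) has a fixed point in $C$, and every such point belongs to $S$.*

*Proof.* Let $m\in C\cap tB$. The ball $m+\frac r{3R}(B-m)$ lies in $C$ and within distance $2r/3$ of $m$. Hence it lies in the initial body $K$. Its volume exceeds that of the final body, so it meets some $D_i$. Thus $\sum_i\varphi_i>0$ on $C\cap tB$. By Lemma 3.3(ii), $\varphi_i$ vanishes on $L(z_i)$, and (i) follows.

If $C\subset tB$, then $\Psi$ is a continuous map of the compact convex set $C$ into itself. Brouwer's theorem gives a fixed point. Let $x^*$ be any fixed point and $I=\{i:\varphi_i(x^*)>0\}$.

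For all $y\in C$ near $x^*$ and all $i\in I$ we have $\varphi_i(y)>0$. So $y\notin L(z_i)$, and (2.1) gives $z_i\in L(y)$. Since $x^*\in\operatorname{conv}\{z_i:i\in I\}$, it follows that $x^*\in L(y)$. Lemma 3.1(ii) shows that $x^*\in S$. ∎

**Theorem 3.6** *Suppose that (B.1)–(B.3) hold, $f$ is quasimonotone, $B\subset\operatorname{int}C$ and $C\subset RB$. For every $\varepsilon\in(0,1/2]$, a deterministic method finds a point of $S$ or an $(\varepsilon,R)$-solution with*
$$O\big(n^5\log^3(2n)\log(nR/\varepsilon)\big)$$
*comparisons. A randomized method, whose output is always correct, uses $O(n^3\log^3(2n)\log(nR/\varepsilon))$ comparisons in expectation.*

*Proof.* Run Procedure 2.6 with $t=R$. A stop in Step 4 gives $z\in\operatorname{int}L(z)$, so $z\in S$ by Lemma 3.1(i). A failure gives a solution by Lemma 3.5(ii), with no further comparisons. Lemma 3.4 covers the remaining outcome and gives the bounds. ∎

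**Theorem 3.7** *Suppose that (B.1)–(B.3) hold, together with one of the following:*

(a) *$f$ is pseudomonotone and $S\neq\emptyset$;*

(b) *$f$ is quasimonotone and lower semicontinuous on $C\times C$, and $M\ne\emptyset$ or $C$ is bounded.*

*Then Algorithm 2.7 either stops at a solution of EP$(f,C)$, or generates a sequence $\{x^k\}\subset\operatorname{int}C$ converging to a solution. In the second case the limit is the projection of $x^0$ onto $M$. Under (a), $M=S$.*

*Moreover, $x^k$ is an $(\varepsilon_k,R_k)$-solution with $R_k\ge k$. Put $\Delta=\operatorname{dist}(0,M)$ if $M\neq\emptyset$, and $\Delta=\max_{x\in C}\|x\|$ otherwise. The total number of comparisons used to produce $x^1,\dots,x^k$ is*
$$O\Big(n^5\log^3(2n)\,\log(2n+\Delta)\,\Big(1+\frac\Delta{\sigma_k}\Big)\log\frac1{\varepsilon_k}\Big).\tag{3.2}$$

*Proof.* Consider the set
$$\overline M=\{x\in C:\ x\in\operatorname{cl}L(y)\text{ for almost every }y\in C\}.$$
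It is closed and convex, because countable unions of null sets are null. Lemma 3.1(ii) gives $M\subset\overline M\subset S$. We claim that $M=\overline M$.

*Case (a).* Pseudomonotonicity gives $S\subset M$, so all three sets coincide.

*Case (b).* Each $L(y)$ is closed. If $x\in\overline M$, then $f(y,x)\le0$ for a dense set of $y\in C$. By lower semicontinuity this holds for all $y\in C$, so $x\in M$.

If the algorithm stops, its output is a solution by Lemmas 3.1(i) and 3.5(ii).

At all times $\alpha\le\Delta$. For $M\ne\emptyset$ this follows from Lemma 3.5(i). For $M=\emptyset$ it holds because $\alpha$ is set to $t$ only when $C\not\subset tB$. Each nonterminal failure during the first $k$ iterations raises $\alpha$ by at least $\sigma_k$. So there are at most $\Delta/\sigma_k$ of them, and every iteration ends. Lemma 3.4 shows that $x^k\in\operatorname{int}C$ is an $(\varepsilon_k,R_k)$-solution, with
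$$\|x^k\|\le\Delta+\sigma_k+\varepsilon_k,\qquad k\le R_k\le\Delta+1+k.\tag{3.3}$$

A call made in iteration $j$ has $\log(nR/\varepsilon_j)=O(2^j\log(2n+\Delta))$. Summing (3.1) over the $k$ successful calls and the failures gives (3.2).

Suppose now that the algorithm does not stop. The exceptional set of $x^k$ in Definition 2.1 has volume at most $\varepsilon_k(\Delta+1+k)^n\operatorname{vol}B$. These numbers are summable. Since $R_k\to\infty$ and the boundary of $C$ is null, the Borel–Cantelli lemma gives
$$\operatorname{dist}(x^k,L(y))\to0\qquad\text{for almost every }y\in C.$$
By (3.3) the sequence is bounded, and each cluster point lies in $\overline M=M$ and has norm at most $\Delta$. In particular $M\ne\emptyset$, so $\Delta=\operatorname{dist}(0,M)$. The closed convex set $M$ has exactly one point of norm $\Delta$. Hence the whole sequence converges to that point, which belongs to $S$. ∎

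By Lemma 2.2, the hypotheses of [1, Theorem 3.5] imply (B.1)–(B.3) and (a). The factor $1/\sigma_k$ in (3.2) may grow as slowly as we wish. The rate concerns the accuracy in Definition 2.1, not the distance from $x^k$ to its limit.

## 4 Complexity results for the gap function

Let $B\subset\operatorname{int}C$ and $C\subset RB$. Denote by $\mathcal F_H$ the class of bifunctions that vanish on the diagonal, are convex in the second variable, and satisfy
$$|f(x,y)-f(x',y')|\le H(\|x-x'\|+\|y-y'\|).$$
They satisfy (B.2) and (B.3). A point $x\in C$ has *gap at most $\eta$* if $f(x,y)\ge-\eta$ for all $y\in C$.

**Proposition 4.1** *Let $f\in\mathcal F_H$ be quasimonotone and $0<\eta\le HR$. A point with gap at most $\eta$ can be found deterministically with $O(n^6\log^3(2n)\log(5HR^2/\eta))$ comparisons. With randomization, the same bound holds in expectation with $n^4$ in place of $n^6$.*

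*Proof.* Put $\tau=\eta/(5HR)$ and apply Theorem 3.6 with $\varepsilon=\tau^{2n}/2$. Since $\log(nR/\varepsilon)=O(n\log(5HR^2/\eta))$, the counts are as stated. It remains to bound the gap of an $(\varepsilon,R)$-solution $x$.

For $y\in C$, the set $y+\tau^2(\Omega_R-y)\subset\Omega_R$ has volume greater than $\varepsilon\operatorname{vol}\Omega_R$. So it contains a point $y'$ with $\operatorname{dist}(x,L(y'))\le\varepsilon$. Consequently
$$f(y,x)\le H(2R\tau^2+\varepsilon)\le3HR\tau^2\qquad(y\in C).$$
Apply this at $y_\tau=x+\tau(y-x)$. By convexity,
$$0=f(y_\tau,y_\tau)\le(1-\tau)f(y_\tau,x)+\tau f(y_\tau,y)\le5HR\tau^2+\tau f(x,y).$$
Thus $f(x,y)\ge-\eta$. ∎

The methods of [2–8] can dispense with generalized monotonicity when $M\neq\emptyset$. For comparisons, doing so changes the complexity.

**Proposition 4.2** *Let $0<\eta\le1/2$. Consider a deterministic method that finds a point with gap at most $\eta$, using at most $N$ comparisons, for every bifunction in a given class.*

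(i) *For the class of pseudomonotone $f\in\mathcal F_1$, we have $N\ge n\log_2(1/\eta)$.*

(ii) *For $n\ge2$ and the class of $f\in\mathcal F_2$ with $M\ne\emptyset$, we have $N\ge\dfrac3{4n}(4R\eta)^{1-n}$.*

*Proof.* (i) For $m\in B$, the bifunction $\|y-m\|-\|x-m\|$ belongs to the class, and the gap at $x$ is $\|x-m\|$. The method has at most $2^N$ outputs, and the balls of radius $\eta$ about them must cover $B$. Hence $2^N\eta^n\ge1$.

(ii) For $m\in B$ put
$$f_m(x,y)=\operatorname{dist}(y,[x,m])+2\eta\,(\|y-m\|-\|x-m\|).$$
Then $f_m\in\mathcal F_2$ and $f_m(x,m)=-2\eta\|x-m\|\le0$, so $m$ is a Minty solution.

If $x\ne y$ and $f_m(x,y)\le0$, then $\operatorname{dist}(y,[x,m])\le2\eta\|y-x\|$. So either $m=x$, or the angle between $y-x$ and $m-x$ has sine at most $2\eta$. In both cases $m$ lies within $4R\eta$ of the line through $x$ and $y$.

Let $v_j$ be the volume of the unit ball of $\mathbb R^j$. The points of $B$ within $4R\eta$ of a line have volume at most
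$$2v_{n-1}(4R\eta)^{n-1}\le n(4R\eta)^{n-1}v_n .$$

Suppose that $Nn(4R\eta)^{n-1}<3/4$. For up to $N$ comparisons, answer "$f(x,y)>0$" whenever $x\neq y$. The set of $m\in B$ consistent with these answers has volume greater than $v_n/4$. So the method must produce an output $\hat x$, the same for all these $m$. The ball $B(\hat x,1/2)$ has volume at most $v_n/4$, so one such $m$ satisfies $\|\hat x-m\|>1/2$. Then $f_m(\hat x,m)<-\eta$, a contradiction. ∎

The proof of Proposition 4.1 converts an $(\varepsilon,R)$-solution into a point with small gap without using quasimonotonicity. Both lower bounds therefore transfer to Theorem 3.6. For fixed $C$, its order $\log(1/\varepsilon)$ is optimal among deterministic methods. For $n\ge2$, its hypothesis of quasimonotonicity cannot be replaced by $M\neq\emptyset$.
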